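# Minimax Regret of Adaptive Diffusion with a Bounded Number of Adjustment Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wu et al. model the containment of sensitive information as a bandit problem. In each of $T$ rounds, a manager moves diffusion probability within disjoint pairs of target edges and observes a noisy reward for each pair. For $m$ potential target edges and a bounded number $J$ of adjustment levels, they state a regret bound of $O(m^2\sqrt T)$. General semi-bandit results lower this to $m^{3/2}\sqrt T$, up to logarithms. We give an algorithm with expected regret $O(\max\{\sigma,B\}\,m\sqrt{JT})$, where $\sigma$ and $B$ are known bounds on the sub-Gaussian noise level and on the mean reward of a pair. The bound has no logarithmic factor. It holds when the target edges react to the whole past and the noises within a round are arbitrarily correlated. For bounded $J$, adjustments of at most $1/2$, and $B\le\sigma$, a matching lower bound shows that the minimax regret is $\Theta(m\min\{BT,\sigma\sqrt T\})$.

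**Index Terms**—Information diffusion, Online social networks, Combinatorial bandit, Minimax regret

## 1 Introduction

Blocking users or links slows a rumor, but it also slows harmless content. Wu et al. [1] proposed instead to keep the total diffusion probability fixed, and to shift it from links that lead to influential users toward links that lead to less influential ones. When influence must be learned from the diffusion itself, this is a combinatorial bandit whose base-arms are transfers between two edges.

The main theorem of [1] states a regret bound of $O(M'\sqrt T)$, where $M'=\Theta(m^2)$ is the number of base-arms. Two general approaches do better. The first treats the base-arms as unrelated and gives $O(m^{3/2}\sqrt{T\log T})$ [3], [4]. The second uses their linear structure and gives $\tilde O(m^{3/2}\sqrt T+m^2)$ [7].

Further progress faces two obstacles. Firstly, the diffusion that produces the noise also determines the next target edges, and such adaptivity carries a polynomial price in general linear bandits [9]. Secondly, edges may share a destination, so the noises of one round need not be independent. We show that neither obstacle changes the worst-case order of the regret in this problem.

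This paper makes three contributions.

(1) We give an algorithm, **ADRM**, with regret $O(m\sqrt T)$ when the number of adjustment levels, the noise level and the reward range are bounded (Theorem 1). In the notation of [1], $M'\sqrt T$ becomes $\sqrt{M'T}$.

(2) We prove a lower bound that holds even for fixed targets and independent noise (Theorem 2). It determines the minimax regret up to a constant factor when the levels are boundedly many, adjustments are at most $1/2$, and the reward range is at most the noise level.

(3) We extend the upper bound to an unknown number of target edges and to feedback on single edges (Corollaries 2 and 3).

Section 2 gives the model. Sections 3 and 4 treat fully-known and semi-known networks. Section 5 discusses related works and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Network and Diffusion Model

Let $[m]=\{1,\dots,m\}$, with $m\ge2$, index the edges that may become targets. Edge $i$ has a known diffusion probability $w_i$ and a fixed *diffusion ability* $D(i)\ge0$, the expected diffusion size from its destination. The vector $D$ is known in a *fully-known* network. In a *semi-known* network, some or all of its entries are unknown.

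At the start of round $t$, the manager sees the set $\mathfrak E^t\subseteq[m]$ of *target edges*, whose sources hold sensitive information. We allow $\mathfrak E^t$ to depend arbitrarily on $D$, on the past and on outside randomness. This includes the cascade dynamics of [1].

### 2.2 Problem Formulation

Fix a granularity $\Delta_p>0$ and a number $J\ge1$ of adjustment levels. The assumption $w_i/\Delta_p=O(1)$ of [1] means that $J=O(1)$.

**Definition 1. (Base-arm and super-arm.)** *A base-arm $(i,j,a)$ lowers the probability of target edge $i$ by $a\Delta_p$ and raises that of another target edge $j$ by the same amount. Here $a\in[J]$ and $a\Delta_p\le\min\{w_i,1-w_j\}$. Its mean reward is*
$$\mu(i,j,a)=a\Delta_p\,(D(j)-D(i)).$$
*A super-arm $M$ is a set of base-arms no two of which share an edge, and $\mu(M)$ is the sum of their mean rewards.*

Rewards measure sensitive diffusion, so they are to be minimized. Call $X$ *$s$-sub-Gaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. By Hölder's inequality, the parameter of a sum is at most the sum of the parameters, whatever the dependence.

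As in the regret analysis of [1], the manager observes the mean reward of each played base-arm plus noise. Each noise is $\sigma$-sub-Gaussian given the past, the target set and the played super-arm. We assume no independence within a round. The manager knows $T$, $\sigma>0$, and a number $B>0$ with
$$J\Delta_p\,\bigl(\max_iD(i)-\min_iD(i)\bigr)\le B.$$
We write $\nu=\max\{\sigma,B\}$.

**Problem statement.** Choose super-arms $M_1,\dots,M_T$ to minimize the expectation of
$$R_T=\sum_{t=1}^T\bigl(\mu(M_t)-\mu(M_t^*)\bigr),$$
where $M_t^*$ minimizes $\mu$ among the super-arms on $\mathfrak E^t$.

## 3 Adaptive Diffusion in Fully-known Networks

**Lemma 1.** *Given any scores on the base-arms, a super-arm of minimum total score can be found in polynomial time.*

*Proof.* For each pair of target edges, keep a base-arm of least score, if there is one. What remains is a minimum-weight matching problem, which Edmonds' algorithm solves [13]. □

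With $\mu$ as the score, Lemma 1 gives zero regret in a fully-known network.

**Remark.** Exact matching is needed. The algorithms of [1] select base-arms greedily, and the proof there treats the result as optimal. Take $\Delta_p\le1/4$, $J=2$, $w=(2,1,\frac12,\frac12)\Delta_p$ and $D=(1,3,0,1)$. Greedy selection starts with $(2,3,1)$ and reaches $-3\Delta_p$, whereas $\{(1,3,2),(2,4,1)\}$ reaches $-4\Delta_p$. Thus every greedy round on this target set loses $\Delta_p$, even with exact means. Our comparison with [1] is with its bound as stated.

## 4 Adaptive Diffusion in Semi-known Networks

### 4.1 Solution Overview

Base-arms that move the same amount can exchange partners without changing the total variation. If they do so at random, one round on a group of $k$ edges yields unbiased comparisons of all $\binom k2$ pairs.

Averaging each pair separately would cost at least order $m\sqrt T$ in our analysis for each of the $\log m$ dyadic group sizes. To make these costs summable, we save a power of $m/k$ on groups of size $k$. An edge with few comparison partners is handled by direct averaging. For an edge with many partners, we refine coarse averages using a random walk along the comparisons. An entropy argument limits how often this refinement can fail.

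Finally, we allow confidence intervals to fail and bound the expected total amount by which they do. This avoids a union bound over edges and rounds.

### 4.2 Algorithm over Semi-known Network

Add dummy edges so that $m$ is a power of two. For $0\le h\le\lfloor\log_2J\rfloor$, put
$$\theta^h_i=2^h\Delta_p\,\bigl(D(i)-\min_lD(l)\bigr)/\nu\in[0,1],$$
with $\theta^h_i=0$ for dummy edges. Level $a$ belongs to *class* $h$ if $2^h\le a<2^{h+1}$. In that case $\mu(i,j,a)=\nu a2^{-h}(\theta^h_j-\theta^h_i)$.

#### 4.2.1 Reshuffling

The *group* $G$ of level $a$ in a super-arm consists of the edges lowered or raised by $a\Delta_p$. To *reshuffle* it, rematch its lowered and raised edges by a fresh uniformly random bijection.

After the round, let $r_l$ be the observed reward of the base-arm containing $l\in G$, divided by $\nu a2^{-h}$. Let $\bar r$ be the average of the $r_l$ over $G$. Define
$$Y_l=\begin{cases}r_l-\bar r/2,&l\text{ raised},\\ \bar r/2-r_l,&l\text{ lowered},\end{cases}\qquad y_{ij}=Y_i-Y_j\quad(i,j\in G).\tag{1}$$

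**Lemma 2.** *Reshuffling gives a super-arm with the same mean reward. Conditionally on everything that precedes it, each $y_{ij}-(\theta^h_i-\theta^h_j)$ is $4$-sub-Gaussian.*

*Proof.* Every edge keeps its variation, which proves the first claim. Let $\bar\theta$ be the average of $\theta^h$ over $G$. Up to signs, $Y_l-(\theta^h_l-\bar\theta)$ is the sum of three terms:

- The value of the partner of $l$, minus the average value on the partner's side. This is centered and lies in an interval of length $1$, so it is $\frac12$-sub-Gaussian.
- The normalized noise in $r_l$, which is $1$-sub-Gaussian.
- Half the average normalized noise, which is $\frac12$-sub-Gaussian.

The sum is $2$-sub-Gaussian, and the claim follows by subtraction. □

#### 4.2.2 The Learning Phase

We describe the estimator in a slightly more general setting.

**Definition 2. (Comparison stream.)** *There are $m$ items with values $\theta\in[0,1]^m$ and a filtration $(\mathcal F_t)$. Round $t$ presents disjoint $\mathcal F_t$-measurable groups of at least two items. For distinct $i,j$ in one group, it reveals an $\mathcal F_{t+1}$-measurable comparison $y_{ij}=-y_{ji}$. The error $\xi_{ij}=y_{ij}-(\theta_i-\theta_j)$ is $4$-sub-Gaussian given $\mathcal F_t$. At most $S$ groups appear in total, where $S$ is known.*

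**1. Units.** For $k\in\{2,4,\dots,m\}$, set
$$K=m/k,\qquad\Lambda=K^{1/14},\qquad H=1+\ln(1+K),\qquad\kappa=\frac1{40H\Lambda^6}.$$
If $S\Lambda^2/K^2<1$, size $k$ has no units. Otherwise let $n_k$ be the largest power of $4$ not exceeding $S\Lambda^2/K^2$. For each $\ell=0,\dots,\log_4n_k$, create a *unit* $(k,\ell)$ with
$$n=4^{-\ell}n_k,\qquad\gamma=\frac\kappa{kn},\qquad L=\ln(eK^54^\ell),\qquad b=\frac{8L}{\sqrt n}.$$
This unit sees only the groups with $k/2<|G|\le k$. It stores a vector $x\in\mathbb R^m$, initially $0$, and an $m\times m$ matrix $P$ with rows $P_i$, initially the identity.

**2. Status of a pair.** At the start of each round, a unit classifies the unordered pairs of items.

- A pair is *warm* after $\lfloor n/\Lambda^2\rfloor$ comparisons. The mean of these first comparisons is $y^{\rm w}_{ij}$, taken to be $0$ if their number is $0$.
- A pair is *saturated* after $n$ comparisons. The mean of the first $n$ is $y^{\rm s}_{ij}$.
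- An item is *rich* if it lies in at least $m/\Lambda^2$ warm pairs. A warm pair with a rich endpoint is *ripe*.
- A pair $\{i,j\}$ is *known* if it is saturated, or if it is ripe and $\|P_i-P_j\|_1\le\Lambda^{-3}$.
- Item $l$ is *linked* to $i$ if $l=i$ or $\{i,l\}$ is known. A pair is *certified* if at least $k/4$ items are linked to both of its endpoints.

Being warm, saturated, rich or ripe is permanent. Being known or certified need not be.

**3. Update.** A pair compared in the current round is *mixing* if it is ripe but not known. Let $\mathcal N_i$ be the set of mixing partners of $i$, and let $d_i=|\mathcal N_i|<k$. With $\mathbf e_j$ the $j$-th unit row vector, update simultaneously for all $i$:
$$x_i\leftarrow(1-\gamma d_i)x_i+\gamma\sum_{j\in\mathcal N_i}\bigl(y_{ij}+(1-\kappa)x_j\bigr),\tag{2}$$
$$P_i\leftarrow(1-\gamma d_i)P_i+\gamma\sum_{j\in\mathcal N_i}\bigl(\kappa\mathbf e_j+(1-\kappa)P_j\bigr).\tag{3}$$
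Since $\gamma d_i\le\kappa\le1/40$, the rows of $P$ remain probability vectors. For any fixed vector $f$, Eqn. (3) shows that $g=(I-P)f$ starts at $0$ and evolves as
$$g_i\leftarrow(1-\gamma d_i)g_i+\gamma\sum_{j\in\mathcal N_i}\bigl(f_i-f_j+(1-\kappa)g_j\bigr).\tag{4}$$
Thus $x$ estimates $(I-P)\theta$.

**4. Output.** Write $z_+=\max\{z,0\}$. A unit measures the misfit of a candidate $\vartheta$ by
$$\begin{aligned}F_{k,\ell}(\vartheta)={}&\frac1k\sum_{\{i,j\}\text{ warm}}\bigl(|\vartheta_i-\vartheta_j-y^{\rm w}_{ij}|-\Lambda b\bigr)_+\\&+\frac1k\sum_{\{i,j\}\text{ saturated}}\bigl(|\vartheta_i-\vartheta_j-y^{\rm s}_{ij}|-b\bigr)_++\sum_i\bigl(|\vartheta_i-P_i\vartheta-x_i|-b\bigr)_+.\end{aligned}$$
The estimate $\hat\theta$ minimizes $F=\sum_{k,\ell}K^2F_{k,\ell}$ over $[0,1]^m$. This is a linear program. The *width* $\omega_{ij}$ is the minimum of $2$ and the numbers $32b$ of all units that certify $\{i,j\}$.

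**Lemma 3.** *There is an absolute constant $C_0$ such that, on every comparison stream, the outputs $\hat\theta^t,\omega^t$ at the start of round $t$ have the following properties.*

*(i) There are random variables $Z^t_i\ge0$ with $\mathbb E\sum_iZ^t_i\le C_0m/\sqrt S$ such that, for all $i\ne j$,*
$$\bigl|(\hat\theta^t_i-\hat\theta^t_j)-(\theta_i-\theta_j)\bigr|\le\omega^t_{ij}+Z^t_i+Z^t_j.$$

*(ii) For each $t$, let $\Pi_t$ be any set of disjoint pairs, each contained in a group of round $t$. Then, on every sample path,*
$$\sum_t\sum_{\{i,j\}\in\Pi_t}\omega^t_{ij}\le C_0m\sqrt S.$$

Appendix A proves Lemma 3.

#### 4.2.3 The Determining Phase

**Algorithm 1: ADRM** (**A**daptive **D**iffusion with **R**eshuffled **M**atchings)

Keep one estimator for each class $h$, with $S=2^hT$. In round $t$:

1. Using the estimator of its class $h$, give each base-arm the index
$$\mathrm{ind}(i,j,a)=\nu a2^{-h}\bigl(\hat\theta^h_j-\hat\theta^h_i-\omega^h_{ij}\bigr).$$
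2. Find a super-arm $\tilde M_t$ of minimum total index by Lemma 1.
3. Reshuffle each of its nonempty groups and play the result $M_t$.
4. Pass each group and its comparisons (1) to the estimator of its class.

### 4.3 Performance Analysis of ADRM on Regret

**Theorem 1.** *In the model of Section 2, there is an absolute constant $C$ such that **ADRM** satisfies*
$$\mathbb E[R_T]\le C\,\nu\,m\sqrt{JT}.$$

*Proof.* Class $h$ receives at most $2^h$ groups per round. By Lemma 2, its input is a comparison stream with values $\theta^h$. Let $W_t$ be the sum of the variables $Z^t_i$ of Lemma 3 over all items and classes. Let $\Omega_t$ be the sum of the widths of the base-arms in $\tilde M_t$.

A super-arm uses each edge at most once, and $a2^{-h}<2$. Hence Lemma 3(i) and the choice of $\tilde M_t$ give
$$\begin{aligned}\mu(M_t)=\mu(\tilde M_t)&\le\mathrm{ind}(\tilde M_t)+4\nu\Omega_t+2\nu W_t\\&\le\mathrm{ind}(M_t^*)+4\nu\Omega_t+2\nu W_t\\&\le\mu(M_t^*)+4\nu\Omega_t+4\nu W_t.\end{aligned}$$
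The pairs of $\tilde M_t$ lie inside the groups of round $t$, so Lemma 3(ii) applies to them. Summing over $t$,
$$\mathbb E[R_T]\le4\nu C_0m\sum_h\Bigl(\sqrt{2^hT}+\frac T{\sqrt{2^hT}}\Bigr)\le28\,C_0\,\nu m\sqrt{JT}.$$
The dummy edges increase $m$ by a factor of at most $2$. □

**Theorem 2.** *Suppose $J\Delta_p\le1/2$. For every algorithm, there is an instance of Section 2 with a fixed target set and independent $\mathcal N(0,\sigma^2)$ noise on which*
$$\mathbb E[R_T]\ge\frac m{18}\min\{BT,\sigma\sqrt T\}.$$

The proof is in Appendix B. Every algorithm satisfies $R_T\le mBT$, so the two theorems combine as follows.

**Corollary 1.** *If $J=O(1)$, $J\Delta_p\le1/2$ and $B\le\sigma$, the minimax expected regret is $\Theta(m\min\{BT,\sigma\sqrt T\})$ for all $m\ge2$ and $T\ge1$.*

Appendix C proves two extensions. In the first, only the edges that the cascade actually reaches are counted.

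**Corollary 2.** *Let $m_T=|\mathfrak E^1\cup\dots\cup\mathfrak E^T|$. In the model of Section 2, a restarted version of **ADRM** that is not given $m$ has expected regret $O(\nu\,\mathbb E[m_T]\sqrt{JT})$.*

For growing target sets, $m_T=|\mathfrak E^T|$, while [1] has $M'=\Theta(|\mathfrak E^T|^2)$.

The second extension concerns the feedback. In [1], a base-arm reward is obtained from the raw feedback of two edges by subtracting a constant that involves $D$. A manager who cannot make this subtraction can use the raw feedback directly.

**Corollary 3.** *Suppose that the manager instead observes, for each target edge $i$, its adjusted probability times $D(i)$, plus conditionally $\sigma$-sub-Gaussian noise. Suppose also that these means lie in $[0,B]$. Then expected regret $O(\nu Jm\sqrt T)$ is attainable, and Theorem 2 still holds.*

For this feedback and bounded $J$, standard confidence bounds give $O(\nu m\sqrt{T\log T})$ [3], [4]. The gain in Corollary 3 is therefore the logarithm only.

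### 4.4 Complexity

There are $O(\log(2J))$ estimators, each with $O(\log m\cdot\log(2JT))$ units. A unit stores $O(m^2)$ numbers and uses $O(m^3)$ arithmetic operations per round. Each round also solves one polynomial-size linear program per estimator, and one matching problem. This is more computation than the greedy rule of [1] needs. The constant $C$ is large and has not been optimized.

## 5 Related Works

The problem comes from Wu et al. [1] and its precursor [2], whose regret bounds are linear in the number of base-arms. For semi-bandits with $N$ base-arms, of which at most $s$ are played, Kveton et al. [3] prove $O(\sqrt{sNT\log T})$. Huang et al. [4] review and extend such bounds under adversarial availability. For a fixed action set, $O(\sqrt{sNT})$ is attainable [5], and [6] gives a fast method without $\log T$ under a cardinality constraint. Here $N=\Theta(m^2)$ and $s=\Theta(m)$, so none of these bounds is below $m^{3/2}\sqrt T$.

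With $d$-dimensional linear rewards, Takemura et al. [7] obtain $\tilde O(d\sqrt{sT}+ds)$, which is optimal for general features. Wen et al. [8] treat finitely many arms by layered elimination, a technique that relies on features not reacting to past noise. Jin [9] proves that adaptive action sets make general linear bandits polynomially harder. Closer to our reward structure, Sentenac et al. [10] give gap-dependent bounds for rank-one matching bandits. Di Castro et al. [11] identify the best vertex of a fixed graph from noisy differences.

Several of our tools adapt known ideas. Averaging over a random partner appears in rank-one bandits [12]. The entropy potential in Lemma A.1 follows the analysis of the cut-matching game by Khandekar et al. [14]. We truncate it so that it costs $\log(m/k)$ rather than $\log m$. Eqn. (2) is a discounted temporal-difference update [15]. The accuracy levels follow Auer [16], and the level-dependent confidence is in the spirit of MOSS [17]. Step 1 of Lemma A.4 is a robust form of the fact that connected graphs of large minimum degree have small diameter [18]. The lower bound uses Assouad's method [19].

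## 6 Conclusion and Future Work

With boundedly many adjustment levels and bounded noise and reward range, adaptive diffusion admits regret $O(m\sqrt T)$, even with adaptive targets and correlated noise. Under the conditions of Corollary 1, the minimax regret is determined up to a constant factor. We have not determined the optimal dependence on $J$, or on $B$ when $B\gg\sigma$. The results are theoretical, and a practical algorithm with the same guarantee remains to be found.

## Appendix A: Proof for Lemma 3

Lemmas A.1–A.4 concern one fixed unit $(k,\ell)$. The choice of $n_k$ gives
$$n\le4^{-\ell}\frac{S\Lambda^2}{K^2},\qquad\frac1{\sqrt n}\le\frac{2^{\ell+1}K}{\Lambda\sqrt S}.\tag{5}$$

### A.1 Few Pairs Are Uncertified

**Lemma A.1.** *Let $Q$ be the number of mixing pairs, summed over all rounds. On every sample path,*
$$Q\le\frac m{2\gamma\kappa}=\frac{800H^2m^2n}{\Lambda^2}.$$

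*Proof.* **Step 1: off-diagonal entries are small.** Let $N_{il}$ count the rounds so far in which $\{i,l\}$ was mixing. Mixing pairs are unsaturated, so $N_{il}\le n$. We claim that
$$P_{il}\le\gamma N_{il}+\frac{1-\kappa}k\le\frac1k\qquad(i\ne l).\tag{6}$$
The second inequality follows from $\gamma n=\kappa/k$. The first holds initially. In Eqn. (3), each partner $j\ne l$ contributes at most $\gamma(1-\kappa)/k$ to $P_{il}$, and the partner $l$, if present, contributes at most $\gamma$. So the new entry is at most
$$(1-\gamma d_i)\Bigl(\gamma N_{il}+\frac{1-\kappa}k\Bigr)+\gamma d_i\frac{1-\kappa}k+\gamma\mathbf 1\{l\in\mathcal N_i\},$$
which proves (6) by induction.

**Step 2: the potential.** Define a convex function $\phi$ on $[0,1]$ by
$$\phi(0)=0,\qquad\phi'(z)=z+\ln\bigl(1+m\min\{z,1/k\}\bigr).$$
Then $0\le\phi'\le H$. Hence $\Phi(P)=\sum_{i,l}\phi(P_{il})$ is nonnegative and starts at no more than $mH$. Moreover, $\phi''\ge1$ almost everywhere, and $\phi''(z)\ge1/(z+1/m)$ for $z<1/k$.

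Fix a mixing pair $\{i,j\}$. Put $q_i=q_j=1$, and $q_l=P_{il}+P_{jl}+1/m$ for all other $l$. Then $\sum_lq_l\le5$. By (6), $\phi''\ge1/q_l$ almost everywhere between $P_{il}$ and $P_{jl}$. Strong convexity and the Cauchy–Schwarz inequality give
$$\begin{aligned}\sum_l\Bigl[\phi(P_{il})+\phi(P_{jl})-2\phi\Bigl(\frac{P_{il}+P_{jl}}2\Bigr)\Bigr]&\ge\sum_l\frac{(P_{il}-P_{jl})^2}{4q_l}\\&\ge\frac{\|P_i-P_j\|_1^2}{20}\ge\frac1{20\Lambda^6}=2H\kappa.\end{aligned}\tag{7}$$

**Step 3: one round.** Split Eqn. (3) into two moves. First replace each $P_i$ by the convex combination
$$(1-2\gamma d_i)P_i+2\gamma\sum_{j\in\mathcal N_i}\frac{P_i+P_j}2.$$
By Jensen's inequality and (7), this lowers $\Phi$ by at least $4H\gamma\kappa$ per mixing pair.

Then add $\gamma\kappa\sum_{j\in\mathcal N_i}(\mathbf e_j-P_j)$ to row $i$, using the old rows $P_j$. The positive entries of this vector sum to at most $\gamma\kappa d_i$. Since $0\le\phi'\le H$, the second move raises $\Phi$ by at most $2H\gamma\kappa$ per mixing pair.

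Therefore $2H\gamma\kappa Q\le mH$. Finally, $m/(2\gamma\kappa)=800H^2\Lambda^{12}mkn$ and $k\Lambda^{14}=m$. □

**Lemma A.2.** *Consider the pairs of $\Pi_t$ that lie in groups seen by the unit and are not certified by it in round $t$. Summed over $t$, their number is at most $C_1H^2kS\,4^{-\ell}$, where $C_1=16\cdot802$.*

*Proof.* We first count the comparisons of pairs that are not known at the time. There are three kinds.

- The pair is not warm. This happens at most $m^2n/\Lambda^2$ times.
- The pair is warm but not ripe. An item acquires fewer than $m/\Lambda^2$ warm partners while it is not rich, so at most $m^2/\Lambda^2$ pairs are ever of this kind. Each is compared at most $n$ times before it is saturated.
- The pair is ripe. It is then mixing, and Lemma A.1 applies.

The total is at most $802H^2m^2n/\Lambda^2$.

Now let a group $G$ seen by the unit contain $U$ pairs that are not known. Call $i\in G$ *bad* if more than $|G|/4$ members of $G$ are not linked to it. There are at most $8U/|G|\le16U/k$ bad items. Two items that are not bad have at least $|G|/2>k/4$ common linked items, so they form a certified pair. The pairs of $\Pi_t$ are disjoint, so at most $16U/k$ of those inside $G$ are uncertified. Summing over groups and using (5) completes the proof. □

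### A.2 The True Vector Has Small Misfit

**Lemma A.3.** *At the start of any fixed round, $K^2\,\mathbb EF_{k,\ell}(\theta)\le60m/(K2^\ell\sqrt S)$.*

*Proof.* Let $\alpha=\sqrt n/8$, so that $\alpha b=L$. For real $X$ and $c\ge1$, the inequality $z_+\le e^z$ gives
$$(|X|-cb)_+\le\frac{2c}\alpha e^{-L}\cosh(\alpha X/c).\tag{8}$$

**Pair terms.** Take $c=\Lambda$ for the warm terms and $c=1$ for the saturated terms, and let $n'=\lfloor n/c^2\rfloor$. If $n'=0$, then $cb>1\ge|\theta_i-\theta_j|$ and the term vanishes.

Otherwise $n'\ge n/(2c^2)$. Let $N$ be the number of comparisons of the pair so far, capped at $n'$, and let $\Sigma$ be the sum of their errors. For each $\lambda$, the process $\exp(\lambda\Sigma-8\lambda^2N)$ is a supermartingale. Taking $\lambda=\pm\alpha/(cn')$ yields
$$\mathbb E\Bigl[\mathbf 1\{N=n'\}\cosh\frac{\alpha\Sigma}{cn'}\Bigr]\le\exp\frac n{8c^2n'}\le2.\tag{9}$$

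**Item terms.** Let $\delta=x-(I-P)\theta$, which starts at $0$. Subtracting (4) from (2) gives
$$\delta_i\leftarrow(1-\gamma d_i)\delta_i+\gamma(1-\kappa)\sum_{j\in\mathcal N_i}\delta_j+\gamma\sum_{j\in\mathcal N_i}\xi_{ij}.$$
Given $\mathcal F_t$, the sets $\mathcal N_i$ are fixed and the last term is $4\gamma d_i$-sub-Gaussian. That term multiplies the conditional mean of $\cosh(\alpha\delta_i)$ by at most
$$\exp(n\gamma^2d_i^2/8)\le\exp(\gamma\kappa d_i/8)\le1+\gamma\kappa d_i/4\le1+\kappa/4.$$
Write $\psi_i=\cosh(\alpha\delta_i)$. Jensen's inequality, with weight $\gamma\kappa d_i$ on the point $0$, gives
$$\mathbb E[\psi_i^{\rm new}\mid\mathcal F_t]\le\Bigl(1+\frac{\gamma\kappa d_i}4\Bigr)\Bigl[(1-\gamma d_i)\psi_i+\gamma(1-\kappa)\sum_{j\in\mathcal N_i}\psi_j+\gamma\kappa d_i\Bigr].$$
Sum over $i$. The mixing relation is symmetric, so the coefficient of $\psi_j$ is at most
$$(1+\gamma\kappa d_j/4)(1-\gamma d_j)+(1+\kappa/4)(1-\kappa)\gamma d_j\le1.$$
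The constant terms add at most $4\gamma\kappa$ per mixing pair. By Lemma A.1, in every round,
$$\mathbb E\sum_i\psi_i\le m+4\gamma\kappa\,\mathbb EQ\le3m.\tag{10}$$

Combining (8)–(10) and then using (5),
$$\mathbb EF_{k,\ell}(\theta)\le\frac{16e^{-L}}{\sqrt n}(mK\Lambda+mK+3m)\le\frac{160\,mK^22^\ell e^{-L}}{\sqrt S}.$$
Substituting $e^L=eK^54^\ell$ proves the lemma. □

### A.3 Small Misfit Gives Accurate Certified Pairs

**Lemma A.4.** *Fix a sample path and a round. For any $\vartheta\in\mathbb R^m$, let $u=\vartheta-\theta$ and $\Gamma=F_{k,\ell}(\vartheta)+F_{k,\ell}(\theta)$. There are numbers $Z_i\ge0$ with $\sum_iZ_i\le64K^2\Gamma$ such that every certified pair satisfies*
$$|u_i-u_j|\le32b+Z_i+Z_j.$$

*Proof.* Put $\rho=2\Lambda b$, and define
$$\zeta_{ij}=(|u_i-u_j|-\rho)_+,\quad\zeta'_{ij}=(|u_i-u_j|-2b)_+,\quad\zeta_i=(|u_i-P_iu|-2b)_+.$$
The triangle inequality gives
$$\frac1k\sum_{\rm warm}\zeta_{ij}+\frac1k\sum_{\rm saturated}\zeta'_{ij}+\sum_i\zeta_i\le\Gamma.\tag{11}$$

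**Step 1: splitting $u$.** We write $u=v+f$, where $v$ has a small range and $f$ varies little across ripe pairs. Let $\mathcal H$ be the set of real $z$ for which at least $m/(2\Lambda^2)$ items $l$ satisfy $|u_l-z|\le3\rho$. The number of such items integrates over $z$ to $6\rho m$. So the Lebesgue measure of $\mathcal H$ is at most $12\rho\Lambda^2=24\Lambda^3b$.

Let $v_i$ be the measure of $\mathcal H\cap(-\infty,u_i]$, and let $f=u-v$. Then
$$0\le v_i\le24\Lambda^3b,\tag{12}$$
and $|f_i-f_j|$ is the measure of the part of the interval between $u_i$ and $u_j$ that lies outside $\mathcal H$.

Call a rich item $i$ *regular* if at least $m/(2\Lambda^2)$ of its warm partners $l$ satisfy $|u_l-u_i|\le2\rho$. In that case $[u_i-\rho,u_i+\rho]\subseteq\mathcal H$, so $|f_i-f_j|\le\zeta_{ij}$ for every $j$.

If $i$ is rich but not regular, more than $m/(2\Lambda^2)$ of its warm partners have $\zeta_{il}>\rho$. Hence
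$$m\rho\le2\Lambda^2\sum_{l:\{i,l\}\text{ warm}}\zeta_{il}.$$
For the at most $m$ pairs containing such an $i$, we use $|f_i-f_j|\le\zeta_{ij}+\rho$. The two cases and (11) give
$$\sum_{\rm ripe}|f_i-f_j|\le(1+4\Lambda^2)\sum_{\rm warm}\zeta_{ij}\le5\Lambda^2k\Gamma.\tag{13}$$

**Step 2: $P$ nearly fixes $f$.** Apply (4) to this $f$ over all earlier rounds. In one round, $\|g\|_1$ grows by at most $2\gamma\sum|f_i-f_j|$, where the sum is over that round's mixing pairs. Every pair that has been mixing is still ripe, and it was mixing at most $n$ times. By (13), the current $g=(I-P)f$ satisfies
$$\|g\|_1\le2\gamma n\cdot5\Lambda^2k\Gamma=10\kappa\Lambda^2\Gamma\le\Lambda^2\Gamma.\tag{14}$$

**Step 3: known pairs.** For a saturated pair, set $Z_{ij}=\zeta'_{ij}$. For any other known pair, set
$$Z_{ij}=|f_i-f_j|+\zeta_i+\zeta_j+|g_i|+|g_j|.$$
In the second case the pair is ripe and $\|P_i-P_j\|_1\le\Lambda^{-3}$. The entries of $P_i-P_j$ sum to zero, so (12) gives $|(P_i-P_j)v|\le12b$. Since $(I-P)v=(I-P)u-g$, we have
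$$u_i-u_j=(f_i-f_j)+(u_i-P_iu-g_i)-(u_j-P_ju-g_j)+(P_i-P_j)v.$$
Thus $|u_i-u_j|\le16b+Z_{ij}$ for every known pair. By (11), (13) and (14),
$$\sum_{\rm known}Z_{ij}\le k\Gamma+5\Lambda^2k\Gamma+m(1+\Lambda^2)\Gamma\le8\Lambda^2m\Gamma.$$

**Step 4: certified pairs.** Let $Z_i=\frac4k\sum_{l:\{i,l\}\text{ known}}Z_{il}$. Then $\sum_iZ_i\le64\Lambda^2K\Gamma\le64K^2\Gamma$. For a certified pair, average the inequality $|u_i-u_j|\le|u_i-u_l|+|u_l-u_j|$ over the at least $k/4$ items $l$ linked to both endpoints. This gives the claim. □

### A.4 Combining the Units

*Proof of Lemma 3(i).* Apply Lemma A.4 to every unit with $\vartheta=\hat\theta^t$, and let $Z_i^t$ be the sum of the resulting numbers. If $\omega^t_{ij}<2$, the required inequality follows from the unit that attains the width. If $\omega^t_{ij}=2$, it follows from $\hat\theta^t,\theta\in[0,1]^m$.

Since $\hat\theta^t$ minimizes $F$, we have $\sum_iZ_i^t\le64(F(\hat\theta^t)+F(\theta))\le128F(\theta)$. Summing Lemma A.3 over $K=1,2,4,\dots$ and $\ell\ge0$ gives $\mathbb EF(\theta)\le240m/\sqrt S$. □

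*Proof of Lemma 3(ii).* Fix $k$, and consider the pairs of $\Pi_1,\Pi_2,\dots$ that lie in groups with $k/2<|G|\le k$. There are at most $kS/2$ of them. If size $k$ has no units, then $\sqrt S<K/\Lambda$, and their widths sum to at most $kS\le m\sqrt S/\Lambda$.

Otherwise, write $b_\ell$ for the value of $b$ in unit $(k,\ell)$. Extend its formula to one level past the last, where $32b_\ell>2$. By (5) and $L\le5H+2\ell$,
$$b_\ell\le\frac{16(5H+2\ell)2^\ell K}{\Lambda\sqrt S}.$$
A pair certified at level $0$ has width at most $32b_0$. Every other pair has a level $\ell$ at which it is uncertified and for which its width is at most $32b_{\ell+1}$. Indeed, take the level just before the first one that certifies it, or the last level if none does. By Lemma A.2, the widths sum to at most
$$16b_0kS+32C_1H^2kS\sum_\ell4^{-\ell}b_{\ell+1}=O\bigl(H^3m\sqrt S/\Lambda\bigr).$$
Finally, $H^3/\Lambda=(1+\ln(1+K))^3K^{-1/14}$ has a finite sum over $K=1,2,4,\dots$. Summing over $k$ completes the proof. □

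## Appendix B: Proof for Theorem 2

Let $q=\lfloor m/2\rfloor$. Use the target set $[2q]$ in every round, with all $w_i=w=J\Delta_p$. Put $\varepsilon=\frac16\min\{B,\sigma/\sqrt T\}$. Draw $s$ uniformly from $\{-1,1\}^q$ and set
$$D(2r-1)=(1+s_r)\varepsilon/w,\qquad D(2r)=(1-s_r)\varepsilon/w.$$
A remaining edge, if there is one, gets ability $0$. The range condition holds because $2\varepsilon\le B$.

A super-arm changes the probabilities by $wz$, where $z\in[-1,1]^{2q}$ and $\sum_iz_i=0$. Its mean reward is $\varepsilon\sum_rs_r(z_{2r-1}-z_{2r})$. Since $w\le1/2$, moving $w$ within each pair $\{2r-1,2r\}$ is feasible and attains $-2q\varepsilon$. Hence
$$R_T=\varepsilon\sum_{t=1}^T\sum_{r=1}^q\bigl(2+s_r(z^t_{2r-1}-z^t_{2r})\bigr).\tag{15}$$

Fix $r$ and all the other signs. Flipping $s_r$ changes the means of at most two observations per round, each by at most $4\varepsilon$. By the chain rule, the Kullback–Leibler divergence between the two laws of the history is at most $16T\varepsilon^2/\sigma^2<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

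Since $|z^t_{2r-1}-z^t_{2r}|\le2$, it follows that $\mathbb E[s_r(z^t_{2r-1}-z^t_{2r})]\ge-1$. By (15), the expected regret averaged over $s$ is at least $qT\varepsilon\ge mT\varepsilon/3$. Some $s$ attains at least this average. □

## Appendix C: Proofs for Corollaries 2 and 3

*Proof of Corollary 2.* Label the edges in order of first appearance. Once two have appeared, run **ADRM** with the smallest power of two $m'$ that provides enough labels. Restart in the same way whenever the labels run out.

Condition on the start of a run, and continue that run with empty target sets after it ends. Theorem 1 bounds its conditional expected regret by $C\nu m'\sqrt{JT}$. The value of a label is now fixed only when the label is assigned, and unused labels get value $0$. This does not affect the proof. Lemma 2 involves only assigned labels, the processes in Lemma A.3 depend on $\theta$ only through the errors $\xi_{ij}$, and the remaining steps hold on every sample path.

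The capacities of all runs sum to at most $4m_T$. Taking expectations proves the claim. □

*Proof of Corollary 3.* For each edge $i$ and integer $|z|\le J$, create an item $(i,z)$. Its value is $(w_i+z\Delta_p)D(i)/\nu$, or $0$ if this variation can never be played. Give each item a twin of value $0$. Run one estimator on these $O(Jm)$ items, padded to a power of two, with $S=T$.

The single group of a round consists of the items $(i,z_i)$, where $z_i\Delta_p$ is the played variation of target edge $i$, together with their twins. Let $Y$ be the feedback divided by $\nu$ on the played items, and $0$ on the twins. The differences of the $Y$ form a comparison stream.

Give an item $p$ with twin $p'$ the index $\mathrm{ind}(p)=\hat\theta_p-\hat\theta_{p'}-\omega_{pp'}$. Play a super-arm that minimizes $\sum_{i\in\mathfrak E^t}\mathrm{ind}(i,z_i)$. Lemma 1 finds one, using for the base-arm $(i,j,a)$ the score
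$$\mathrm{ind}(i,-a)+\mathrm{ind}(j,a)-\mathrm{ind}(i,0)-\mathrm{ind}(j,0).$$
As in the proof of Theorem 1, the regret of round $t$ is at most
$$2\nu\sum_{p\text{ played}}\omega^t_{pp'}+2\nu\sum_{\text{all items }p}Z^t_p.$$
The pairs $\{p,p'\}$ are disjoint and lie in the group, so Lemma 3 gives expected regret $O(\nu Jm\sqrt T)$.

For the lower bound, use the instances of Appendix B. Adjusted probabilities are at most $2w$, so all feedback means lie in $[0,4\varepsilon]\subseteq[0,B]$. Flipping one sign again changes at most two means per round, each by at most $4\varepsilon$. The rest of that proof is unchanged. □
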